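\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\hat{\mathbb{E}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Rh}{\hat{\mathcal{R}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\Ib}{\mathbf{I}}
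\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\He}{He}

\title{\bf Learning Low-Rank Polynomials with Neural Representations:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A layer of fixed random features can reduce the number of samples that the layers above it need. Chen et al.\ (2020) quantified this for the quadratic Taylor model on whitened random features. Under a lower bound on the feature covariance, their main theorem says that every second-order stationary point of the regularized risk learns a low-rank degree-$p$ polynomial in $d$ dimensions from $\widetilde O(d^{\lceil p/2\rceil})$ samples. We give a short, self-contained proof of this theorem, with leading constant $1$ in place of $1+\tau$ and with smaller polynomial factors. The proof tests the Hessian one neuron at a time, and uses the random output signs to multiply two polynomials of half the degree. It needs no approximating weight matrix, no partition of the neurons, no case distinction by parity and no covering argument. We also show that the assumed dimension-free covariance bound fails for features with Gaussian biases. If a ridge term is added in the whitening step, the same proof gives the $\widetilde O(d^{\lceil p/2\rceil})$ bound with no covariance assumption.
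\end{abstract}

\section{Introduction}\label{sec:intro}

One proposed explanation for the value of depth is that upper layers combine simple functions supplied by lower layers. Low-rank polynomials are a convenient test of this idea. For inputs uniform on the sphere, rotationally invariant kernels need about $d^p$ samples to learn the degree-$p$ component of a target~\cite{ghorbani}. The quadratic Taylor model of a two-layer network learns a low-rank target from $\widetilde O(d^{p-1})$ samples~\cite{bai}.

Chen, Bai, Lee, Zhao, Wang, Xiong and Socher~\cite{chen} placed a fixed representation $\hb:\R^d\to\R^D$ underneath the quadratic model:
\begin{equation}\label{eq:model}
f_\Wb(\xb)=\frac1{2\sqrt m}\sum_{r=1}^m a_r\,\phi''(\wb_{0,r}^\top\hb(\xb))\,(\wb_r^\top\hb(\xb))^2 .
\end{equation}
They took $\hb$ to be a whitened layer of random threshold units. Their main result~\cite[Theorem 2]{chen} is a sample complexity of $\widetilde O(d^{\lceil p/2\rceil})$, conditional on a lower bound for the covariance of these units. The mechanism is easy to describe: the lower layer expresses polynomials of degree $\lceil p/2\rceil$, and the upper layer squares them. The proof is much longer than this description. Most of it is spent building a weight matrix that fits the target and controlling its error and norm.

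We prove the theorem without building that matrix. Our contributions are the following.
\begin{itemize}[wide]
\item We show that every second-order stationary point competes, in population risk, with a convex class in which each neuron carries a whole sum of squares (Section~\ref{sec:quad}).
\item We deduce the theorem of~\cite{chen} for the same algorithm, losses and targets (Section~\ref{sec:neural}). In the convex class, the function that fits the target is an average of i.i.d.\ terms, so a variance bound controls its error. Apart from elementary probability and linear algebra, the only result we quote is the Golden--Thompson inequality.
\item We show that the smallest eigenvalue of the feature covariance is at most $1/(D+1)$ in expectation, so it cannot be bounded below by a constant (Section~\ref{sec:cov}). Our proof carries an optional ridge parameter, which removes the need for such a bound.
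\end{itemize}

\paragraph{Additional paper organization} Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:related} discusses earlier work and the origin of our tools, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendices~\ref{app:quad}--\ref{app:neural}.

\paragraph{Notations} For $\Wb$ with rows $\wb_1,\dots,\wb_m$, let $\|\Wb\|_{2,4}^4=\sum_r\|\wb_r\|_2^4$. The norms $\|\cdot\|_{L_1}$ and $\|\cdot\|_{L_2}$ refer to the distribution of the input $\xb$. We write $\Eh$ for the average over the labeled sample, and set $L=\log(2D)$. The symbol $\widetilde O$ hides logarithmic factors.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Problem setup} The setting is that of~\cite{chen}. The labeled examples $(\xb_i,y_i)$, $i\le n$, are independent copies of a pair $(\xb,y)$ with $\xb\in\mathbb S^{d-1}$. For each $y$, the loss $\ell(\cdot,y)$ is twice differentiable with
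\[
|\ell'|\le1,\qquad 0\le\ell''\le1,\qquad |\ell(0,y)|\le1 .
\]
The population and empirical risks are $\cR(f)=\E[\ell(f(\xb),y)]$ and $\Rh(f)=\Eh[\ell(f(\xb),y)]$. Note that $\cR$ is $1$-Lipschitz with respect to $\|\cdot\|_{L_1}$.

\paragraph{Model and regularization} In~\eqref{eq:model} we take $\phi''(t)=\ind{t\ge0}$. The signs $a_r\sim{\rm Unif}\{\pm1\}$ and the vectors $\wb_{0,r}\sim\normal(\mathbf 0,\Ib_D)$ are independent and are not trained. We abbreviate
\[
\chi_r(\xb)=a_r\ind{\wb_{0,r}^\top\hb(\xb)\ge0}\in[-1,1].
\]
The matrix $\Wb\in\R^{m\times D}$ is trained on the objective
\[
\Rh_\lambda(f_\Wb)=\Rh(f_\Wb)+\lambda\|\Wb\|_{2,4}^4,\qquad\lambda>0 .
\]
A \emph{second-order stationary point} (SOSP) is a matrix at which this objective has zero gradient and positive semidefinite Hessian.

\section{Quadratic model with representations}\label{sec:quad}

In this section $\hb$ and $\chi_1,\dots,\chi_m$ are fixed, and only the labeled sample is random.

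\begin{assumption}[Bounded representation and covariance]\label{as:h}
We have $\|\hb(\xb)\|_2^2\le H$ for all $\xb$, and $\E[\hb(\xb)\hb(\xb)^\top]\preceq2\Ib$.
\end{assumption}

We compare an SOSP with the class $\cF_N$ of all finite sums
\begin{equation}\label{eq:class}
\bar f(\xb)=\frac1m\sum_{r=1}^m\chi_r(\xb)\sum_s(\ub_{rs}^\top\hb(\xb))^2,
\qquad\text{where }\sum_s\|\ub_{rs}\|_2^2\le N\text{ for every }r .
\end{equation}
Such a function need not be of the form $f_\Wb$, since one neuron may carry several squares.

\begin{theorem}[Optimization and generalization against $\cF_N$]\label{thm:quad}
Let Assumption~\ref{as:h} hold, and fix $\bar f\in\cF_N$.
\begin{enumerate}[wide,label=(\arabic*)]
\item (Optimization) If $m\ge H^2/\lambda$, then every SOSP $\Wb$ satisfies
\[
\Rh_\lambda(f_\Wb)-\Rh(\bar f)\le43\lambda N^2 .
\]
\item (Generalization) If $n\ge2HL$ and $\eta>0$, then with probability at least $1-2\eta$, all $\Wb\in\R^{m\times D}$ satisfy
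\[
\cR(f_\Wb)-\cR(\bar f)\le\Rh_\lambda(f_\Wb)-\Rh(\bar f)+\frac{2HL}{\lambda n\eta}+N\sqrt{\frac{2H}{n\eta}} .
\]
\end{enumerate}
\end{theorem}

\paragraph{Role of the Hessian and of the regularizer} Second-order stationarity gives one inequality for each neuron and each direction. We may add as many of these as we like, which is why part (1) applies to the whole class $\cF_N$. Part (2) holds on the entire parameter space, because the quartic penalty absorbs fluctuations that are quadratic in $\Wb$. The two parts therefore combine with no bound on the norm of the SOSP. We prove Theorem~\ref{thm:quad} in Appendix~\ref{app:quad}.

\section{Learning with neural representations}\label{sec:neural}

\subsection{Neural representations}

Draw $\vb_j\sim\normal(\mathbf 0,\Ib_d)$ and $b_j\sim\normal(0,1)$ for $j\le D$, and collect them in $(\Vb,\bb)$. Draw unlabeled copies $\tilde\xb_1,\dots,\tilde\xb_{n_0}$ of $\xb$. All draws are independent of each other and of those in Section~\ref{sec:prelim}. Define
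\[
\gb(\xb)=\big(\ind{\vb_j^\top\xb+b_j\ge0}\big)_{j\le D},\qquad
\bSigma=\E_\xb[\gb(\xb)\gb(\xb)^\top],\qquad
\hat\bSigma=\frac1{n_0}\sum_{i=1}^{n_0}\gb(\tilde\xb_i)\gb(\tilde\xb_i)^\top .
\]
For a ridge parameter $\mu\in[0,1]$, let $\bSigma_\mu=\bSigma+\mu\Ib$ and $\hat\bSigma_\mu=\hat\bSigma+\mu\Ib$. With $\mu=0$, Algorithm~\ref{alg} is exactly Algorithm~1 of~\cite{chen}.

\begin{algorithm}[h]
\caption{Quadratic model on whitened random features}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} the two samples, the random initialization, $\lambda>0$ and $\mu\in[0,1]$.
\STATE {\bf Step 1:} Form the model~\eqref{eq:model} with $\hb(\xb)=\hat\bSigma_\mu^{-1/2}\gb(\xb)$.
\STATE {\bf Step 2:} Return any SOSP $\hat\Wb$ of $\Rh_\lambda(f_\Wb)$.
\end{algorithmic}
\end{algorithm}

\subsection{Learning low-rank polynomials}

Fix an accuracy $\epsilon\in(0,1)$ and a failure probability $\delta\in(0,1)$.

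\begin{assumption}[Lower bounded covariance]\label{as:cov}
The number $\kappa>0$ is such that $\bSigma_\mu\succeq\kappa\Ib$ with probability at least $1-\delta/2$ over $(\Vb,\bb)$.
\end{assumption}

For $\mu=0$, this is what the high-probability Assumption~2 of~\cite{chen} provides, with $\kappa$ equal to the constant called $\lambda_{\lceil p/2\rceil}$ there. For $\mu>0$, it always holds with $\kappa=\mu$.

\paragraph{Sample complexity for learning polynomials} The targets of degree at most $p\ge1$ are
\begin{equation}\label{eq:target}
f_\star(\xb)=\sum_{s=1}^{r_\star}\alpha_s(\bbeta_s^\top\xb)^{p_s},\qquad
|\alpha_s|\le1,\quad\|(\bbeta_s^\top\xb)^{p_s}\|_{L_2}\le1,\quad p_s\le p .
\end{equation}
We measure their complexity by $B=\sum_s\|\bbeta_s\|_2^{2\lceil p_s/2\rceil}$.

\begin{theorem}[Sample complexity of Algorithm~\ref{alg}]\label{thm:main}
There is an absolute constant $C$ with the following property. Let Assumption~\ref{as:cov} hold, let $f_\star$ be as in~\eqref{eq:target}, and let
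\begin{equation}\label{eq:sizes}
D\ge\frac{Cp^2r_\star B}{\epsilon^2\delta},\qquad
m\ge Cr_\star^2\Big(\frac{D^2}{\kappa^2\epsilon}+\frac1{\epsilon^2\delta}\Big),\qquad
n_0\ge\frac{CDL}{\kappa\delta}.
\end{equation}
For every $n\ge1$ there is an explicit, nonrandom $\lambda>0$ such that, with probability at least $1-\delta$, the matrix $\hat\bSigma_\mu$ is invertible and every SOSP $\hat\Wb$ satisfies
\begin{equation}\label{eq:main}
\cR(f_{\hat\Wb})\le\cR(f_\star)+\epsilon+Cr_\star\sqrt{\frac{DL}{\kappa\delta n}} .
\end{equation}
In particular, for $D=\Theta(p^2r_\star B\epsilon^{-2}\delta^{-1})$ the last term is
$\widetilde O\big(\sqrt{p^2r_\star^3\delta^{-2}\kappa^{-1}\epsilon^{-2}B/n}\big)$, and risk $\cR(f_\star)+2\epsilon$ is reached with
\[
n_0+n=\widetilde O\Big(\frac{p^2r_\star^3B}{\kappa\,\epsilon^4\delta^2}\Big).
\]
\end{theorem}

\paragraph{Recovering the theorem of Chen et al.} Take $\mu=0$ and $\kappa=\lambda_{\lceil p/2\rceil}$. The sizes~\eqref{eq:sizes} are then within those of~\cite[Theorem 2]{chen}. That statement suppresses the constant $\kappa$ in $m$ and $n_0$, and its proof needs the same powers of $\kappa$ as ours. Its bound has $(1+\tau)\opt$ in place of $\cR(f_\star)$, for a nonnegative $\opt\ge\cR(f_\star)$, so~\eqref{eq:main} implies it for every $\tau\ge0$. The factor $p^5r_\star^7\delta^{-3}$ in the sample size derived there becomes $p^2r_\star^3\delta^{-2}$, and the logarithmic dependence on $m$ disappears. When $\|\bbeta_s\|_2=O(\sqrt d)$ and the other parameters are fixed, the sample complexity is $\widetilde O(d^{\lceil p/2\rceil})$.

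\paragraph{Overview of techniques} By Theorem~\ref{thm:quad}, it is enough to find $\bar f\in\cF_N$ close to $f_\star$ with $N=O(r_\star)$. Appendix~\ref{app:neural} does this in two moves.
\begin{enumerate}[wide,label=(\arabic*)]
\item {\bf Projecting the two factors.} We write each term of $f_\star$ as a product of two powers of about half the degree, and project each factor onto the features. A projection does not increase norms, which bounds $N$. One Hermite identity, valid in every degree, bounds the error. It replaces the parity-dependent weights and the separate feature blocks of~\cite{chen}, along with the two estimates imported there from~\cite{allen}.
\item {\bf Multiplying with the output signs.} For a uniform sign $a$ and numbers $P,Q$,
\begin{equation}\label{eq:polar}
\E_a\big[a\,(P+aQ)^2\big]=2PQ .
\end{equation}
Each neuron is active with probability $1/2$, so each neuron gives an unbiased estimate of the entire sum of products. Odd degrees and negative coefficients need no special treatment, and the neurons need not be divided by sign or by term. A pointwise variance bound replaces the net over $\mathbb S^{D-1}$ used in~\cite{chen}.
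\end{enumerate}

\section{Covariance of neural representations: an upper bound}\label{sec:cov}

Chen et al.\ verify their covariance assumption for features without biases, and remark that the verification extends to features with biases. However, a unit with a very negative bias is rarely active, and this forces a small eigenvalue.

\begin{proposition}[Upper bound on the smallest eigenvalue]\label{prop:eig}
For every distribution of $\xb$ on $\mathbb S^{d-1}$, we have $\E_{\Vb,\bb}[\lambda_{\min}(\bSigma)]\le1/(D+1)$.
\end{proposition}

\paragraph{Consequences; benefits of the ridge term} By Markov's inequality, Assumption~\ref{as:cov} with $\mu=0$ requires $\kappa\le2/(D+1)$. So the dimension-free constant postulated in~\cite{chen} is not available for these features, and for $\mu=0$ neither that theorem nor ours certifies fewer than order $D^2$ samples. Our proof of Theorem~\ref{thm:main} makes no use of this fact: it establishes the implication for every value of $\kappa$.

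Taking $\mu=\kappa=1$ restores the intended conclusion. Assumption~\ref{as:cov} is then automatic, and Algorithm~\ref{alg} learns the targets~\eqref{eq:target} with $\|\bbeta_s\|_2=O(\sqrt d)$ from $\widetilde O(d^{\lceil p/2\rceil})$ samples under \emph{every} input distribution on the sphere.

\section{Related work}\label{sec:related}

\paragraph{Quadratic Taylor models} The closest work is~\cite{chen}. The algorithm, the theorem, and the ideas of halving the degree and of whitening are due to its authors. They build on Bai and Lee~\cite{bai}, from whom we also take two ideas. One is to combine convexity, the gradient along $\Wb$ and the Hessian along comparison directions. The other is to bound Rademacher averages by operator norms. Bai and Lee average the Hessian over random sign flips of a comparison network, which amounts to summing its diagonal blocks. We apply each block to several directions, so that no comparison network is needed. Similar passages from second-order conditions to a convex problem appear in~\cite{haeffele,du}. Nichani, Bai and Lee~\cite{nichani} treat low-degree plus sparse targets with two layers, again by constructing a comparison network.

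\paragraph{Random features and concentration} Allen-Zhu, Li and Liang~\cite{allen} express monomials by threshold units, using a Hermite weight in $\vb$ and a cutoff in $b$. We use a Hermite weight in $b$ as well. The sampling step is the usual one for random features~\cite{rahimi}, and its ridge-penalized form is studied by Bach~\cite{bach}. Contraction in the presence of an additive term is due to Meir and Zhang~\cite{meir}. Keeping a negative term inside the supremum is in the spirit of offset Rademacher complexity~\cite{liang}. Lemma~\ref{lem:matrix} is a standard estimate (see~\cite{tropp}), which we prove by the method of Ahlswede and Winter~\cite{ahlswede}.

\paragraph{Learning polynomials with trained features} Later work obtains guarantees by learning the features, for low-rank polynomials~\cite{damian} and for functions of nonlinear features~\cite{nichani3,wang}. These results concern other algorithms, and their polynomial rates are for Gaussian or spherical inputs. We know of no other proof of~\cite[Theorem 2]{chen}.

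\section{Conclusion}\label{sec:conclusion}

The sample complexity bound for the quadratic model with neural representations follows from a one-neuron Hessian inequality, one Hermite identity and second moment estimates. With ridge whitening, it holds without any covariance assumption. We leave open whether exact whitening of the biased features also attains $\widetilde O(d^{\lceil p/2\rceil})$, for example under uniform inputs. By Proposition~\ref{prop:eig}, this would require finer information about $\bSigma$ than our bound on its smallest eigenvalue.

\appendix

\section{Proofs for Section~\ref{sec:quad}}\label{app:quad}

\subsection{Proof of Optimization in Theorem~\ref{thm:quad}}

Let $\Wb$ be an SOSP, let $\rho=\|\Wb\|_{2,4}^2$, and evaluate $\ell'$ and $\ell''$ at $(f_\Wb(\xb),y)$. The derivative of $t\mapsto\Rh_\lambda(f_{t\Wb})$ vanishes at $t=1$, so
\begin{equation}\label{eq:first}
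\Eh[\ell'f_\Wb]=-2\lambda\rho^2 .
\end{equation}
Now move only the row $\wb_r$, in a direction $\ub$. The second derivative is nonnegative:
\[
0\le\frac{\Eh[\ell'\chi_r(\ub^\top\hb)^2]}{\sqrt m}
+\frac{\Eh[\ell''\chi_r^2(\wb_r^\top\hb)^2(\ub^\top\hb)^2]}{m}
+\lambda\big(4\|\wb_r\|_2^2\|\ub\|_2^2+8(\wb_r^\top\ub)^2\big).
\]
Since $H^2/m\le\lambda$, the last two terms total at most $13\lambda\|\wb_r\|_2^2\|\ub\|_2^2$. Take $\ub=\ub_{rs}$, sum over $r$ and $s$, and divide by $\sqrt m$. With Cauchy--Schwarz, this gives
\[
-\Eh[\ell'\bar f]\le\frac{13\lambda N}{\sqrt m}\sum_r\|\wb_r\|_2^2\le13\lambda N\rho .
\]
By convexity of the loss and~\eqref{eq:first},
\[
\Rh_\lambda(f_\Wb)-\Rh(\bar f)\le\Eh[\ell'\cdot(f_\Wb-\bar f)]+\lambda\rho^2\le\lambda(13N\rho-\rho^2)\le43\lambda N^2 .
\]
This is part (1). \qed

\subsection{Proof of Generalization in Theorem~\ref{thm:quad}}

Subtracting $\ell(0,y)$ from the loss does not change the claim, so assume $\ell(0,y)=0$. Let
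\[
G=\sup_\Wb\big[\cR(f_\Wb)-\Rh_\lambda(f_\Wb)\big].
\]
Taking $\Wb=\mathbf 0$ shows that $G\ge0$. For independent uniform signs $\xi_i$,
\[
\E G\le\E\sup_\Wb\Big[\frac2n\sum_i\xi_i\ell(f_\Wb(\xb_i),y_i)-\lambda\|\Wb\|_{2,4}^4\Big]
\le\E\sup_\Wb\Big[\frac2n\sum_i\xi_if_\Wb(\xb_i)-\lambda\|\Wb\|_{2,4}^4\Big].
\]
The first inequality is symmetrization, with half of the penalty assigned to the sample and half to its independent copy. The second is contraction, applied to one sign at a time. Indeed, for functions $A,U,V$ of $\Wb$ with $|U(\Wb)-U(\Wb')|\le|V(\Wb)-V(\Wb')|$,
\[
\E_\xi\sup(A+\xi U)\le\tfrac12\sup_{\Wb,\Wb'}\big[A(\Wb)+A(\Wb')+|V(\Wb)-V(\Wb')|\big]=\E_\xi\sup(A+\xi V).
\]

The supremum in our bound on $\E G$ splits over the neurons. Put $\Zb_r=\frac1n\sum_i\xi_i\chi_r(\xb_i)\hb(\xb_i)\hb(\xb_i)^\top$. By Lemma~\ref{lem:matrix} below,
\[
\E G\le\sum_r\E\sup_\wb\Big[\frac{\wb^\top\Zb_r\wb}{\sqrt m}-\lambda\|\wb\|_2^4\Big]
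\le\sum_r\frac{\E\|\Zb_r\|_\op^2}{4\lambda m}\le\frac{2HL}{\lambda n}.
\]
Assumption~\ref{as:h} also gives $|\bar f|\le NH$ and $\E|\bar f|\le2N$. Since $|\ell(\bar f,y)|\le|\bar f|$, the variance of $\Rh(\bar f)$ is at most $2N^2H/n$. Part (2) follows from Markov's inequality for $G$ and Chebyshev's inequality for $\Rh(\bar f)$. \qed

\section{Results on feature covariance}\label{app:cov}

\subsection{Technical tool}

One lemma serves both the generalization bound and the whitening step.

\begin{lemma}[Matrix second moment]\label{lem:matrix}
Let $(\zeta,\zb)\in[-1,1]\times\R^D$ be random, with $\|\zb\|_2^2\le H$ and $\E[\zb\zb^\top]\preceq2\Ib$. Let $\Xb_1,\dots,\Xb_n$ be independent copies of $\Xb=\zeta\zb\zb^\top-\E[\zeta\zb\zb^\top]$. If $n\ge2HL$, then
\[
\E\Big\|\frac1n\sum_i\Xb_i\Big\|_\op^2\le\frac{8HL}n .
\]
\end{lemma}

\begin{proof}
We have $\E\Xb=\mathbf 0$, $\|\Xb\|_\op\le2H$ and $\E\Xb^2\preceq\E[\|\zb\|_2^2\zb\zb^\top]\preceq2H\Ib$. Put $t=\sqrt{L/(2nH)}\le1/(2H)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $\E e^{\pm t\Xb}\preceq e^{2Ht^2}\Ib$.

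The Golden--Thompson inequality~\cite{golden,thompson} states that $\tr e^{\mathbf A+\mathbf B}\le\tr(e^{\mathbf A}e^{\mathbf B})$ for symmetric $\mathbf A,\mathbf B$. Using it to remove one summand of $\Zb=\sum_i\Xb_i$ at a time gives $\E\tr e^{\pm t\Zb}\le De^{2nHt^2}=De^L$. Let $\sigma^2=\E\|\Zb\|_\op^2$. As $y\mapsto\cosh(t\sqrt y)$ is convex,
\[
\tfrac12e^{t\sigma}\le\cosh(t\sigma)\le\E\cosh(t\|\Zb\|_\op)\le\E\tr\cosh(t\Zb)\le De^L .
\]
Hence $t\sigma\le2L$, that is, $\sigma^2\le8nHL$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:eig}}

This proposition is not used in the proof of Theorem~\ref{thm:main}. Let $\Phi$ be the standard normal distribution function. Since $\vb_j^\top\xb\sim\normal(0,1)$ for each unit vector $\xb$, we have $\E_\Vb[\bSigma_{jj}]=\Phi(b_j)$. The smallest eigenvalue is at most each diagonal entry, so $\E_\Vb[\lambda_{\min}(\bSigma)]\le\min_j\Phi(b_j)$. This is the minimum of $D$ independent uniform variables on $[0,1]$, and its mean is $1/(D+1)$. \qed

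\section{Proofs for Section~\ref{sec:neural}}\label{app:neural}

\subsection{Expressivity of neural random features}

\begin{lemma}[Projection of a power]\label{lem:proj}
Let $q(\xb)=(\bbeta^\top\xb)^k$ for an integer $k\ge0$, and let $\cb\in\R^D$ minimize $J(\cb)=\|\cb^\top\gb-q\|_{L_2}^2+\|\cb\|_2^2$. Then
\[
\cb^\top(\bSigma+\Ib)\cb\le\|q\|_{L_2}^2
\qquad\text{and}\qquad
\big(\E_{\Vb,\bb}\|\cb^\top\gb-q\|_{L_2}^2\big)^{1/2}\le\frac{11(k+1)\|\bbeta\|_2^k}{\sqrt D}.
\]
\end{lemma}

\begin{proof}
The pair $(\cb^\top\gb,\cb)$ is the orthogonal projection of $(q,\mathbf 0)$ onto a subspace of $L_2\oplus\R^D$. This gives the first bound.

For the second, we may assume $\|\bbeta\|_2=1$ by homogeneity. Let $(\vb,b)$ be standard Gaussian in $\R^{d+1}$, and let $\Psi$ be the distribution function of $\normal(0,2)$, so that $\Psi'(z)=e^{-z^2/4}/(2\sqrt\pi)$. Shifting the mean of $(\vb,b)$ to $(s\bbeta,t)$ gives, for every unit vector $\xb$,
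\[
\E\big[e^{s\bbeta^\top\vb-s^2/2}\,e^{tb-t^2/2}\,\ind{\vb^\top\xb+b\ge0}\big]=\Psi(s\bbeta^\top\xb+t).
\]
The Hermite polynomials satisfy $e^{tz-t^2/2}=\sum_j\He_j(z)t^j/j!$ and $\E[\He_j(b)^2]=j!$. Applying $\partial_s^k\partial_t^{k+1}$ at $s=t=0$ therefore yields $\E[\psi(\vb,b)\ind{\vb^\top\xb+b\ge0}]=q(\xb)$, where
\[
\psi(\vb,b)=\frac{\He_k(\bbeta^\top\vb)\He_{k+1}(b)}{\Psi^{(2k+1)}(0)},\qquad
\Psi^{(2k+1)}(0)=\frac{(-1)^k(2k)!}{2\sqrt\pi\,4^k\,k!}.
\]
By induction, $\binom{2k}k\ge4^k/\sqrt{4k+1}$. Hence
\[
\E\psi^2=4\pi(k+1)\,16^k\binom{2k}k^{-2}\le16\pi(k+1)^2 .
\]
Take $\tilde c_j=\psi(\vb_j,b_j)/D$. For each $\xb$, the variable $\tilde\cb^\top\gb(\xb)$ has mean $q(\xb)$ and variance at most $\E\psi^2/D$. Also $\E\|\tilde\cb\|_2^2=\E\psi^2/D$. So $\E J(\cb)\le\E J(\tilde\cb)\le32\pi(k+1)^2/D$, and $32\pi<11^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Set
\[
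\eta=\delta/10,\qquad H=2D/\kappa,\qquad N=6r_\star,\qquad\Delta=\sqrt{HL/(n\eta)},
\]
and take $C$ large enough. We reveal the four sources of randomness in turn. Each step is conditional on the earlier draws and on the events obtained for them.

\paragraph{Step 1: the random features}
Let $k_s^+=\lceil p_s/2\rceil$, $k_s^-=\lfloor p_s/2\rfloor$ and $q_s^\pm=(\bbeta_s^\top\xb)^{k_s^\pm}$. Then $f_\star=\sum_s\alpha_sq_s^+q_s^-$, and $\|q_s^\pm\|_{L_2}\le1$ by Jensen's inequality. Let $\cb_s^\pm$ be the vectors that Lemma~\ref{lem:proj} gives for $q_s^\pm$, and put
\[
P_s^\pm=(\cb_s^\pm)^\top\gb,\qquad F=\sum_s\alpha_sP_s^+P_s^- .
\]
The lemma gives $\|P_s^\pm\|_{L_2}\le\|(\bSigma+\Ib)^{1/2}\cb_s^\pm\|_2\le1$. By Cauchy--Schwarz,
\[
\|F-f_\star\|_{L_1}\le\sum_s\Big(\|P_s^+-q_s^+\|_{L_2}+\|q_s^+\|_{L_2}\|P_s^--q_s^-\|_{L_2}\Big).
\]
Since $\|q_s^+\|_{L_2}\le\min\{1,\|\bbeta_s\|_2^{k_s^+}\}$, we have $\|q_s^+\|_{L_2}\|\bbeta_s\|_2^{k_s^-}\le\|\bbeta_s\|_2^{k_s^+}$. The error bound of the lemma now gives
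\[
\big(\E\|F-f_\star\|_{L_1}^2\big)^{1/2}\le\frac{11(p+2)}{\sqrt D}\sum_s\|\bbeta_s\|_2^{k_s^+}\le11(p+2)\sqrt{\frac{r_\star B}D}.
\]
By Markov's inequality, \eqref{eq:sizes} and Assumption~\ref{as:cov}, with probability at least $1-\eta-\delta/2$ we have both $\|F-f_\star\|_{L_1}\le\epsilon/3$ and $\bSigma_\mu\succeq\kappa\Ib$.

\paragraph{Step 2: the unlabeled sample}
Since $\|\gb\|_2^2\le D$, Lemma~\ref{lem:matrix} applies to $\zeta=1$ and $\zb=\bSigma_\mu^{-1/2}\gb(\xb)$, with $n_0$ samples. Except with probability $32HL/n_0\le\eta$, it gives $\|\bSigma_\mu^{-1/2}(\hat\bSigma-\bSigma)\bSigma_\mu^{-1/2}\|_\op\le\frac12$, that is,
\begin{equation}\label{eq:white}
\tfrac12\bSigma_\mu\preceq\hat\bSigma_\mu\preceq\tfrac32\bSigma_\mu .
\end{equation}
By the left inequality, $\hb=\hat\bSigma_\mu^{-1/2}\gb$ is well defined and satisfies Assumption~\ref{as:h}.

\paragraph{Step 3: the top-layer initialization}
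Define $\bar f$ by~\eqref{eq:class} with
\[
\ub_{rs}=\hat\bSigma_\mu^{1/2}(\cb_s^++a_r\alpha_s\cb_s^-),\qquad s\le r_\star .
\]
By~\eqref{eq:white}, $\hat\bSigma_\mu\preceq\frac32(\bSigma+\Ib)$. Hence $\|\ub_{rs}\|_2^2\le6$ and $\bar f\in\cF_N$. Explicitly,
\[
\bar f(\xb)=\frac1m\sum_{r=1}^m\ind{\wb_{0,r}^\top\hb(\xb)\ge0}\sum_sa_r\big(P_s^+(\xb)+a_r\alpha_sP_s^-(\xb)\big)^2 .
\]
For fixed $\xb$, this is an average of $m$ i.i.d.\ terms. Each has mean $F(\xb)$, by~\eqref{eq:polar} and because the indicator has mean $1/2$. (If $\hb(\xb)=\mathbf 0$, the terms and $F(\xb)$ all vanish.) Each is bounded in absolute value by $T(\xb)=2\sum_s(P_s^+(\xb)^2+P_s^-(\xb)^2)$. Minkowski's integral inequality gives
\[
\big(\E\|\bar f-F\|_{L_1}^2\big)^{1/2}\le\frac{\E_\xb T(\xb)}{\sqrt m}\le\frac{4r_\star}{\sqrt m}.
\]
By~\eqref{eq:sizes}, $\|\bar f-F\|_{L_1}\le\epsilon/3$ except with probability $\eta$. On this event, $\cR(\bar f)\le\cR(f_\star)+2\epsilon/3$.

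\paragraph{Step 4: the labeled sample}
If $n\ge2HL$, choose
\[
\lambda=\frac{\epsilon}{129N^2}+\frac\Delta N .
\]
Then $m\ge H^2/\lambda$ by~\eqref{eq:sizes}. By Theorem~\ref{thm:quad}, except with probability $2\eta$ every SOSP satisfies
\[
\cR(f_{\hat\Wb})\le\cR(\bar f)+43\lambda N^2+\frac{2\Delta^2}\lambda+2N\Delta\le\cR(f_\star)+\epsilon+47N\Delta .
\]

If $n<2HL$, then $\Delta\ge1$ and a crude bound suffices. Choose $\lambda=H^2$. Identity~\eqref{eq:first} gives $2\lambda\rho^2\le\sup|f_{\hat\Wb}|\le H\rho/2$, so $\sup|f_{\hat\Wb}|\le1/8$. Therefore $\cR(f_{\hat\Wb})-\cR(f_\star)\le1/8+r_\star\le N\Delta$.

In both cases~\eqref{eq:main} holds. The failure probabilities total at most $\delta/2+5\eta=\delta$. The final claim of the theorem follows by taking $n\ge C^2r_\star^2DL/(\kappa\delta\epsilon^2)$. \qed

\end{document}
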